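# The Complexity of Variance Reduction under Partial Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

The dual of non-convex distributionally robust optimization is *partially smooth*: each partial gradient is Lipschitz in its own variable, with a constant that may grow with the derivative in a scalar dual variable. Zhang et al. (2025) used this property to find an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-4})$ stochastic gradients. Their variance-reduced rate $\mathcal O(\epsilon^{-3})$ also uses a bound on the mixed derivative. We determine the optimal complexity without such a bound, up to constant factors and for every dataset size $N$.

If each sample is partially smooth, the complexity is $\Theta(\min\{N^{1/2}\epsilon^{-2},\epsilon^{-3}\})$, although the gradient need not be locally Lipschitz. If partial smoothness holds only in mean square, the complexity is
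$$\Theta\big(\min\{N^{3/4}\epsilon^{-2},\ N^{1/4}\epsilon^{-3},\ \epsilon^{-4}\}\big),$$
so variance reduction gives no improvement on very large datasets. Individual and mean-squared smoothness have the same finite-sum complexity when imposed jointly, and our results separate them polynomially once a single coordinate is split off. The lower bounds hold for all randomized algorithms.

## 1 Introduction

Penalized distributionally robust optimization (DRO) with a $\psi$-divergence is often solved through its dual, which has the form
$$\min_{x\in\mathbb R^d,\ \eta\in\mathbb R}F(x,\eta):=\mathbb E_{S\sim P_0}[f_S(x,\eta)].\tag{1}$$
Here $P_0$ is uniform on $N$ training samples, $x$ is the model parameter and $\eta$ is a dual variable. For a $G$-Lipschitz loss $\ell$ and penalty $\lambda$, the sample functions are $f_s(x,\eta)=\lambda\psi^*((\ell(x,s)-G\eta)/\lambda)+G\eta$.

Jin et al. (2021) treated (1) as a generalized smooth problem in the pair $(x,\eta)$. Zhang et al. (2025) separated the two variables. They showed that $\nabla_\eta F$ is Lipschitz in $\eta$, and that $\nabla_xF$ is Lipschitz in $x$ with constant $L_0+L_1|\nabla_\eta F|$. The noise has a similar structure. These facts alone give their clipped method D-SGD-C a complexity of $\mathcal O(\epsilon^{-4})$.

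Their faster method, D-Spider-C, needs more. It reuses a gradient estimate after both variables have moved, so it must control how a step in one variable changes the gradient in the other. Their Lemma 4 supplies this control from the explicit form of the DRO dual. Partial smoothness itself places no bound on the mixed derivative.

This leads to our question: **Is partial smoothness of the samples enough for variance reduction?**

The answer depends on whether smoothness holds for every sample or only in mean square. Under joint smoothness, that distinction does not affect the finite-sum complexity (Peng et al., 2026).

### 1.1 Our Contributions

- We show that a partially smooth function is, on each ball, a bilinear term plus a function with log-Lipschitz gradient. The mean-squared version of this statement loses a factor $N^{1/4}$ (Lemmas 1 and 2).

- We design a variance-reduced method that needs no bound on mixed derivatives. Under individual partial smoothness, it attains the optimal rate of jointly smooth problems with no logarithmic loss (Theorem 2).

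- We prove a matching lower bound, so the factor $N^{1/4}$ is unavoidable (Theorem 3). In particular, the exponent of D-SGD-C is optimal under mean-squared partial smoothness. The complexity keeps growing with $N$ until $N\asymp\epsilon^{-4}$, well past the usual threshold $N\asymp\epsilon^{-2}$.

- We show that every gain from variance reduction disappears if the two partial gradients may come from different sample functions (Proposition 1). We also treat vector-valued $\eta$ (Proposition 2).

| Smoothness of the samples | $N\le\epsilon^{-2}$ | $\epsilon^{-2}\le N\le\epsilon^{-4}$ | $N\ge\epsilon^{-4}$ |
|---|---|---|---|
| Joint, mean-squared (known) | $N^{1/2}\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Partial, individual | $N^{1/2}\epsilon^{-2}$ | $\epsilon^{-3}$ | $\epsilon^{-3}$ |
| Partial, mean-squared | $N^{3/4}\epsilon^{-2}$ | $N^{1/4}\epsilon^{-3}$ | $\epsilon^{-4}$ |
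| Partial, individual, split oracle | $N\epsilon^{-2}$ | $\epsilon^{-4}$ | $\epsilon^{-4}$ |

Table 1: Gradient complexity with all other parameters fixed. We prove matching upper and lower bounds for the last three rows.

These results concern the function classes defined by partial smoothness. We do not claim that our hard instances are DRO duals.

### 1.2 Related Works

**Variance reduction.** Spider (Fang et al., 2018) and PAGE (Li et al., 2021) attain the first row of Table 1 under joint mean-squared smoothness. Chen et al. (2023) extend the $\epsilon^{-3}$ rate to joint generalized smoothness. The variance-reduced block methods of Cai et al. (2023) and Zhang et al. (2025) use Lipschitz bounds across blocks. For convex functions, such bounds follow from block smoothness (Nesterov, 2012), but this fails without convexity. Our estimator borrows its multilevel structure from nested variance reduction (Zhou et al., 2020) and tree-based Spider (Arora et al., 2023).

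**Lower bounds.** *Stochastic oracles:* Arjevani et al. (2023) prove $\Omega(\epsilon^{-4})$ without sample smoothness and $\Omega(\epsilon^{-3})$ with joint mean-squared smoothness. Liang & Luo (2026) obtain tight bounds for $(L_0,L_1)$-smooth objectives without sample smoothness. Our $\Omega(\epsilon^{-4})$ bound holds even though the samples are mean-squared smooth in $x$ and in $\eta$. We borrow from Arjevani et al. the idea of revealing a gradient coordinate on only a small fraction of samples. From Carmon et al. (2020) we borrow the use of a quadratic term and high dimension to handle arbitrary queries.

*Finite sums:* Fang et al. (2018) and Zhou & Gu (2019) prove $\Omega(\sqrt N\epsilon^{-2})$ under joint mean-squared smoothness. Peng et al. (2026) prove the same bound under joint individual smoothness. The rate $\sqrt N\epsilon^{-2}$ in the individual case of our Theorem 3 is therefore theirs. We include that case because our construction covers it together with a variance constraint.

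**Separate regularity.** The fact that separate smoothness implies almost as much joint smoothness goes back to Bernstein; see Krantz (1983). Our proofs adapt the classical Landau and Marchaud inequalities (DeVore & Lorentz, 1993) and use the spherical smoothing identity in Flaxman et al. (2005). The additional issue here is the dependence on $N$ when only root-mean-square bounds are available.

## 2 Preliminaries

Write $z=(x,\eta)$, and let each $f_s$, $s\in[N]$, be continuously differentiable. For vectors $V_s$ indexed by samples, define
$$\|V_S\|_{P_0}=(\mathbb E_{S\sim P_0}\|V_S\|^2)^{1/2},\qquad \mathbb V[V_S]=\|V_S-\mathbb EV_S\|_{P_0}^2.$$
A subscript $\mathcal B$ denotes the average over a batch $\mathcal B$.

**Assumption 1** (Initial gap and partially affine variance). *We have $F(0)-\inf F\le\Delta$ and, for all $z$,*
$$\mathbb V[\nabla_xf_S(z)]\le D_0+D_1|\nabla_\eta F(z)|^2,\qquad \mathbb V[\nabla_\eta f_S(z)]\le D_2.$$

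**Assumption 2** (Individual partial smoothness). *For all $s,x,x',\eta,\eta'$,*
$$\|\nabla_xf_s(x,\eta)-\nabla_xf_s(x',\eta)\|\le(L_0+L_1|\nabla_\eta f_s(x,\eta)|)\|x-x'\|,$$
$$|\nabla_\eta f_s(x,\eta)-\nabla_\eta f_s(x,\eta')|\le L_2|\eta-\eta'|.$$

**Assumption 3** (Mean-squared partial smoothness). *For all $x,x',\eta,\eta'$,*
$$\|\nabla_xf_S(x,\eta)-\nabla_xf_S(x',\eta)\|_{P_0}\le(L_0+L_1\|\nabla_\eta f_S(x,\eta)\|_{P_0})\|x-x'\|,$$
$$\|\nabla_\eta f_S(x,\eta)-\nabla_\eta f_S(x,\eta')\|_{P_0}\le L_2|\eta-\eta'|.$$

Assumption 2 implies Assumption 3. The DRO dual satisfies Assumption 1 with $D_1=8$, by Lemma 3 of Zhang et al. (2025). It satisfies Assumption 2 by their Lemma 1 applied to a point mass.

Assumption 1 is in force throughout. We describe a problem class by $N,\Delta,D_1$ and two positive numbers $\sigma,L$ with
$$\sigma^2\ge\max\{D_0,D_2\},\qquad L\ge\max\{L_0+L_1\sigma,\ L_2\}.$$
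Define
$$K=\min\Big\{N,\frac{\sigma^2}{\epsilon^2}\Big\},\qquad \kappa(z)=1+\frac{|\nabla_\eta F(z)|}{\sigma},\qquad \gamma=\begin{cases}1&\text{under Assumption 2,}\\ N^{1/4}&\text{under Assumption 3.}\end{cases}$$
The constant $C$ may change from line to line. Constants in upper bounds depend only on $D_1$, and constants in lower bounds are universal.

**Definition 1** (Gradient complexity). *A query $(z,s)$ returns $f_s(z)$ and $\nabla f_s(z)$, and both arguments may be chosen adaptively. The gradient complexity of a class is the least $Q$ such that, in every dimension, some randomized algorithm makes at most $Q$ queries and returns $\hat z$ with $\mathbb E\|\nabla F(\hat z)\|\le\epsilon$ on every instance of the class.*

## 3 Main Results

**Theorem 1.** *There is a universal $c\in(0,1]$ such that, for all $N\ge1$ and $\epsilon\le c\min\{\sigma,L\Delta/\sigma\}$, the gradient complexity is*
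$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\min\Big\{N^{1/2},\ \frac\sigma\epsilon\Big\}\Big)\quad\text{under Assumption 2,}$$
$$\Theta\Big(\frac{L\Delta}{\epsilon^2}\min\Big\{N^{3/4},\ N^{1/4}\frac\sigma\epsilon,\ \frac{\sigma^2}{\epsilon^2}\Big\}\Big)\quad\text{under Assumption 3.}$$

Both expressions equal $L\Delta\epsilon^{-2}\min\{K,\gamma\sqrt K\}$. The theorem follows from Theorems 2 and 3 below. The additive term $K$ in Theorem 2 is absorbed because $K\le\sqrt K\sigma/\epsilon\le\sqrt KL\Delta/\epsilon^2$.

### 3.1 From Partial to Joint Regularity

**Remark 1.** Partial smoothness does not imply joint smoothness. Take the classical example $x\eta\log(x^2+\eta^2)$ on $\mathbb R^2$, multiplied by a smooth cutoff that equals one near the origin. Its gradient and its two pure second derivatives are bounded. However, $\nabla_xf(0,\eta)=\eta\log\eta^2$ near the origin, which is not Lipschitz. Since the gradient is bounded, joint generalized smoothness fails too. The comparison in Remark 1 of Zhang et al. (2025) therefore needs a bound on the mixed derivative, which the DRO dual has.

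Our replacement for such a bound starts from an interpolation inequality.

**Lemma 1** (Mean-squared Landau inequality). *Let $\Phi_1,\dots,\Phi_N\in C^1(\mathbb R^d)$, $x\in\mathbb R^d$ and $\rho>0$. Suppose that for all $\|w\|\le\rho$,*
$$\|\Phi_S(x+w)\|_{P_0}\le A,\qquad\|\nabla\Phi_S(x+w)-\nabla\Phi_S(x)\|_{P_0}\le B\|w\|.$$
*Then $\|\nabla\Phi_S(x)\|_{P_0}\le\sqrt{\min\{N,d\}}\,A/\rho+B\rho$.*

Appendix A.1 gives the proof. Balancing the two terms yields at most $2N^{1/4}\sqrt{AB}$, which is the source of $\gamma$. If the hypotheses hold for each sample, we can apply the lemma with $N=1$ and avoid this factor.

For a reference point $\bar z=(\bar x,\bar\eta)$ and a radius $R$, define a vector $m_s$ and a linear map $H_s$ on $\mathbb R^d\times\mathbb R$ by
$$m_s=\frac{\nabla_xf_s(\bar x,\bar\eta+R)-\nabla_xf_s(\bar x,\bar\eta)}{R},\qquad H_s(u,v)=\big(vm_s,\ \langle m_s,u\rangle\big).\tag{2}$$
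Thus $H_s$ is the Hessian of the bilinear function $\eta\langle m_s,x\rangle$, and computing it takes two queries.

**Lemma 2** (Joint regularity). *Suppose Assumption 2 or 3 holds. Let $0<r\le R\le\sigma/L$, $\|z-\bar z\|\le R$ and $\|z'-z\|\le r$. Then*
$$\|\nabla f_S(z')-\nabla f_S(z)-H_S(z'-z)\|_{P_0}\le C\gamma L\kappa(z)\,r\log\frac{eR}{r}.$$

See Appendix A.2. By Remark 1, the logarithm cannot be removed.

### 3.2 Tree Spider with Bilinear Correction

Algorithm 1 subtracts the bilinear term (2) in each epoch and estimates it separately. It tracks the remainder along a binary tree. Most samples are spent on the longest edges of the tree, where the logarithm in Lemma 2 is a constant.

---

**Algorithm 1** T-Spider-B

**Input:** step length $\beta$, epoch length $q=2^J$, horizon $T$, batch sizes $N_0,\dots,N_J$. Set $z_0=0$ and $R=q\beta$.

For $t=0,\dots,T-1$:

1. If $q$ divides $t$:
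   - Set $\bar z\leftarrow z_t$. During this epoch, use $H_s$ from (2) and write $g_s(z)=\nabla f_s(z)-H_s(z-\bar z)$.
   - Draw a batch $\mathcal B$ of $N_J$ i.i.d. samples. If $N_J\ge N$, use the whole dataset instead.
   - Set $\hat H\leftarrow H_{\mathcal B}$ and $\hat g_t\leftarrow g_{\mathcal B}(z_t)$.
2. Otherwise:
   - Let $2^j$ be the largest power of two dividing $t$. Draw a batch $\mathcal B$ of $N_j$ i.i.d. samples.
   - Set $\hat g_t\leftarrow\hat g_{t-2^j}+g_{\mathcal B}(z_t)-g_{\mathcal B}(z_{t-2^j})$.
3. Set $v_t\leftarrow\hat g_t+\hat H(z_t-\bar z)$.
4. Zero out the block of $v_t$ ($x$ or $\eta$) with the smaller norm, and normalize the result to obtain $u_t$. Take $u_t=0$ if $v_t=0$.
5. Set $z_{t+1}\leftarrow z_t-\beta u_t$.

**Output:** $\hat z$ drawn uniformly from $z_0,\dots,z_{T-1}$.

---

**Theorem 2.** *Suppose Assumption 2 or 3 holds and $\epsilon\le\sigma$. Let $q=2^J$ be the largest power of two not exceeding $\max\{1,\sqrt K/\gamma\}$. For a sufficiently large constant $c_1$, set*
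$$\beta=\frac{\epsilon}{4L},\quad T=\Big\lceil\frac{20L\Delta}{\epsilon^2}\Big\rceil,\quad N_J=\Big\lceil\frac{c_1\sigma^2}{\epsilon^2}\Big\rceil,\quad N_j=\big\lceil c_1\gamma^24^j(J-j)^6\big\rceil\ \ (j<J).$$
*Then Algorithm 1 satisfies $\mathbb E\|\nabla F(\hat z)\|\le\epsilon$, and its number of queries is*
$$\mathcal O\Big(K+\frac{L\Delta}{\epsilon^2}\min\{K,\gamma\sqrt K\}\Big).$$

The proof, in Appendix A.4, rests on the following error bound.

**Lemma 3.** *In the setting of Theorem 2, every $t<T$ satisfies $\mathbb E\|v_t-\nabla F(z_t)\|\le\frac{\epsilon}{16}\mathbb E\kappa(z_t)$.*

The right side involves the dual gradient only at the current point, so the descent step can absorb it. Appendix A.3 proves the lemma.

**Remark 2.** By Lemma 1, Theorem 2 also holds under Assumption 3 with $\gamma=\min\{N,d\}^{1/4}$. The $\epsilon^{-4}$ regime therefore requires both $N$ and $d$ to be $\Omega(\sigma^4/\epsilon^4)$.

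### 3.3 Lower Bound

**Theorem 3.** *There is a universal $c>0$ with the following property. Let $N\ge1$ and $\epsilon\le c\min\{\sigma,L\Delta/\sigma\}$. Under either Assumption 2 or 3, the gradient complexity is*
$$\Omega\Big(\frac{L\Delta}{\epsilon^2}\min\{K,\gamma\sqrt K\}\Big).$$
*This holds even if $L_1=D_1=0$, the mean $F$ is jointly $L$-smooth, and $\|\nabla f_s(z)-\nabla F(z)\|\le\sigma$ for all $s,z$.*

The proof is in Appendix A.5. In the hard instance, $\eta$ moves around a circle with $T$ stations, each owning a group of hidden coordinates of $x$. A small $x$-gradient forces the coordinates at the current station to be switched on. Once they are on, the $\eta$-gradient pushes toward the next station. This push vanishes only when a constant fraction of all hidden coordinates are on.

A query reveals only a $1/k$ fraction of the coordinates at a few stations, where $k\asymp K$. Hence $\Omega(kT)$ queries are necessary.

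The noise that conceals the other coordinates has a large mixed derivative, which partial smoothness permits. Its second derivative in $\eta$ is an average over many coordinates, and this average cancels in mean square. The cancellation allows more stations under Assumption 3 than under Assumption 2.

### 3.4 Extensions

Lemma 2 uses the fact that both partial gradients belong to one function. To test whether this matters, consider a *split oracle* that returns $(\nabla_xf_s,\nabla_\eta\tilde f_s)$, where $\mathbb Ef_S=\mathbb E\tilde f_S=F$. Suppose that each component has variance at most $\sigma^2$ and, for every $s$, is $L$-Lipschitz in its own variable.

**Proposition 1.** *In the range of Theorem 1, the gradient complexity with a split oracle is $\Theta(KL\Delta\epsilon^{-2})$.*

The scalar nature of $\eta$ is much less important. For vector-valued $\eta$, read the absolute values in Section 2 as norms.

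**Proposition 2.** *Let $\eta$ have any finite dimension, and put $\Lambda=\log(e\sigma^2/(K\epsilon^2))$. Theorem 2 holds for Algorithm 1 with $H_s=0$, after replacing $\gamma$ by $\gamma\Lambda$. In particular, Theorem 1 holds for vector-valued $\eta$ whenever $N\ge\sigma^2/\epsilon^2$.*

These propositions are proved in Appendices A.6 and A.7.

## 4 Conclusion

We determined the complexity of finding stationary points under partial smoothness. When every sample is partially smooth, no assumption on mixed derivatives is needed to reach the jointly smooth rate. When the condition holds only in mean square, the cost increases by a factor of order $\min\{N^{1/4},\sigma/\epsilon\}$. Two questions remain open: whether the logarithm in Proposition 2 is necessary when $N<\sigma^2/\epsilon^2$, and what the exact complexity is in a fixed dimension.

## A Appendix

### A.1 Proof of Lemma 1

Let $p=\min\{N,d\}$. Choose a $p$-dimensional subspace $V$ containing every $\nabla\Phi_s(x)$, and let $\Pi$ be the orthogonal projection onto $V$. Let $w$ be uniform in the ball of radius $\rho$ in $V$, and let $\theta$ be uniform on the unit sphere of $V$. The divergence theorem gives
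$$a_s:=\mathbb E_w[\Pi\nabla\Phi_s(x+w)]=\frac p\rho\,\mathbb E_\theta[\Phi_s(x+\rho\theta)\,\theta].$$
Every unit vector $e\in V$ satisfies $\mathbb E\langle e,\theta\rangle^2=1/p$. By Cauchy–Schwarz,
$$\|a_s\|^2\le\frac{p}{\rho^2}\,\mathbb E_\theta[\Phi_s(x+\rho\theta)^2].$$
Averaging over $s$ gives $\|a_S\|_{P_0}\le\sqrt pA/\rho$. Since $\Pi\nabla\Phi_s(x)=\nabla\Phi_s(x)$, Minkowski's inequality gives $\|\nabla\Phi_S(x)-a_S\|_{P_0}\le B\rho$. Adding the two bounds proves the lemma. $\square$

### A.2 Proof of Lemma 2

First suppose Assumption 3 holds. Fix $z=(x,\eta)$ and set
$$\bar L=L\big(2+\|\nabla_\eta f_S(z)\|_{P_0}/\sigma\big).$$
If $|\eta'-\eta|\le2\sigma/L$, then $\|\nabla_\eta f_S(x,\eta')\|_{P_0}\le\|\nabla_\eta f_S(z)\|_{P_0}+2\sigma$. Hence, for such $\eta'$ and all $x'$,
$$\|\nabla_xf_S(x',\eta')-\nabla_xf_S(x,\eta')\|_{P_0}\le\bar L\|x'-x\|.\tag{3}$$

**Step 1: comparing divided differences.** For an interval $I=[a,b]\subseteq[\eta-2R,\eta+2R]$, let
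$$\delta_s(I)=\frac{\nabla_xf_s(x,b)-\nabla_xf_s(x,a)}{b-a}.$$
Suppose two such intervals $I,I'$ have length at least $h$ and lie in a common interval of length $4h$. Let $\Phi_s(x')$ be the average of $\nabla_\eta f_s(x',\cdot)$ over $I$ minus its average over $I'$.

Smoothness in $\eta$ gives $\|\Phi_S(x')\|_{P_0}\le4\bar Lh$ for all $x'$. Each average is a difference quotient of $f_s(x',\cdot)$. Thus $\nabla\Phi_s(x)=\delta_s(I)-\delta_s(I')$, and (3) gives the second hypothesis of Lemma 1 with $B=4\bar L/h$. Taking $\rho=\gamma h$ yields
$$\|\delta_S(I)-\delta_S(I')\|_{P_0}\le8\gamma\bar L.\tag{4}$$

**Step 2: doubling.** For $h\ne0$, let $I_h$ be the interval with endpoints $\eta$ and $\eta+h$. Suppose $|h|\le R$, and let $n\ge0$ be the least integer with $2^n|h|\ge R$. Inequality (4) applies to each consecutive pair in the sequence
$$I_h,\ I_{2h},\ \dots,\ I_{2^nh},\ [\bar\eta,\bar\eta+R].$$
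Also, (3) and $\|\bar x-x\|\le R$ give $\|\delta_S([\bar\eta,\bar\eta+R])-m_S\|_{P_0}\le2\bar L$. Therefore
$$\|\delta_S(I_h)-m_S\|_{P_0}\le8\gamma\bar L(n+1)+2\bar L\le C\gamma\bar L\log(eR/|h|).\tag{5}$$

**Step 3: the two components.** Write $z'=(x+u,\eta+v)$. Below, terms corresponding to a zero displacement are omitted. The $x$-component of the expression in the lemma is
$$\big[\nabla_xf_S(x+u,\eta+v)-\nabla_xf_S(x,\eta+v)\big]+v\big(\delta_S(I_v)-m_S\big).$$
By (3) and (5), its norm is at most $\bar L\|u\|+C\gamma\bar L|v|\log(eR/|v|)$.

For the $\eta$-component, put $h=\|u\|$ and
$$X_s=f_s(x+u,\eta+h)-f_s(x+u,\eta)-f_s(x,\eta+h)+f_s(x,\eta).$$
Taylor's formula in $\eta$, and separately in $x$ using (3), gives
$$\big\|X_S-h[\nabla_\eta f_S(x+u,\eta)-\nabla_\eta f_S(x,\eta)]\big\|_{P_0}\le\bar Lh^2,$$
$$\big\|X_S-h\langle\delta_S(I_h),u\rangle\big\|_{P_0}\le\bar Lh^2.$$
Combining these with (5) and smoothness in $\eta$, we get
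$$\|\nabla_\eta f_S(z')-\nabla_\eta f_S(z)-\langle m_S,u\rangle\|_{P_0}\le\bar L|v|+2\bar Lh+C\gamma\bar Lh\log(eR/h).$$
The map $h\mapsto h\log(eR/h)$ is increasing on $(0,R]$, so both components are at most $C\gamma\bar Lr\log(eR/r)$. Finally, Assumption 1 gives $\|\nabla_\eta f_S(z)\|_{P_0}\le\sigma\kappa(z)$, and hence $\bar L\le3L\kappa(z)$.

Under Assumption 2, apply the argument to each one-element family $\{f_s\}$, stopping before the use of Assumption 1. It then has $\gamma=1$ and constant $\bar L_s=L(2+|\nabla_\eta f_s(z)|/\sigma)$. Take the root mean square over $s$ and use $\|\bar L_S\|_{P_0}\le3L\kappa(z)$. $\square$

### A.3 Proof of Lemma 3

Since $q\le\sqrt K\le\sigma/\epsilon$, we have $R\le\sigma/L$. Fix $t$, and let $\bar z$ be the reference point of its epoch, so that $\|z_t-\bar z\|\le R$. With $g=\mathbb E_Sg_S$ and $H=\mathbb E_SH_S$,
$$v_t-\nabla F(z_t)=\big(\hat g_t-g(z_t)\big)+(\hat H-H)(z_t-\bar z).$$
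Unroll the recursion for $\hat g_t$. The first term is then the sampling error at the start of the epoch, plus at most one sampling error from each level $j<J$.

**Levels $j<J$.** Suppose the level-$j$ batch in this sum was drawn at time $a$. Then $0\le t-a<2^j$, so both $z_a$ and $z_{a-2^j}$ lie within $r_j=2^{j+1}\beta\le R$ of $z_t$. Moreover, $\log(eR/r_j)\le J-j$. Applying Lemma 2 twice with base point $z_t$ gives, on every trajectory,
$$Y_j:=\|g_S(z_a)-g_S(z_{a-2^j})\|_{P_0}\le C\gamma\epsilon\,2^j(J-j)\,\kappa(z_t).$$
The quantity $Y_j$ is determined before the batch at time $a$ is drawn. Conditionally on that history, the sampling error has expected norm at most $Y_j/\sqrt{N_j}$. Taking total expectations and summing, these levels contribute at most
$$\frac{C\epsilon}{\sqrt{c_1}}\,\mathbb E\kappa(z_t)\sum_{j<J}(J-j)^{-2}\le\frac{C\epsilon}{\sqrt{c_1}}\,\mathbb E\kappa(z_t).$$

**Start of the epoch.** If the whole dataset is used, this sampling error and $\hat H-H$ both vanish. Otherwise, note that
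$$\|(\hat H-H)(z_t-\bar z)\|\le R\|m_{\mathcal B}-\mathbb E_Sm_S\|.$$
It therefore suffices to bound the batch errors of $\nabla_\eta f_S(\bar z)$ and of $\nabla_xf_S(\bar x,\eta')$ for $\eta'\in\{\bar\eta,\bar\eta+R\}$.

The first has variance at most $\sigma^2$ per sample. For the others, $|\eta'-\eta_t|\le2\sigma/L$, so $|\nabla_\eta F(x_t,\eta')|\le2\sigma\kappa(z_t)$. Assumption 1 and (3), with base point $z_t$, give
$$\mathbb V[\nabla_xf_S(\bar x,\eta')]^{1/2}\le\mathbb V[\nabla_xf_S(x_t,\eta')]^{1/2}+3L\kappa(z_t)R\le C\sigma\kappa(z_t).$$
Conditioning as above, these terms contribute at most $C\sigma\,\mathbb E\kappa(z_t)/\sqrt{N_J}\le C\epsilon\,\mathbb E\kappa(z_t)/\sqrt{c_1}$. Choosing $c_1$ large proves the lemma. $\square$

### A.4 Proof of Theorem 2

**Accuracy.** Put $e_t=v_t-\nabla F(z_t)$. Since $\langle v_t,u_t\rangle\ge\|v_t\|/\sqrt2$,
$$\langle\nabla F(z_t),u_t\rangle\ge\|\nabla F(z_t)\|/\sqrt2-2\|e_t\|.$$
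Only one block moves. By Jensen's inequality, the smoothness constant of $F$ in that block, based at $z_t$, is at most $L\kappa(z_t)$. Hence
$$F(z_{t+1})\le F(z_t)-\frac{\beta}{\sqrt2}\|\nabla F(z_t)\|+2\beta\|e_t\|+\frac{\beta\epsilon}{8}\kappa(z_t).$$
Take expectations and apply Lemma 3. Since $\epsilon\le\sigma$, we also have $\epsilon\kappa(z_t)\le\epsilon+\|\nabla F(z_t)\|$. Summing over $t$ gives
$$\Big(\frac1{\sqrt2}-\frac14\Big)\mathbb E\|\nabla F(\hat z)\|\le\frac{\Delta}{\beta T}+\frac\epsilon4\le0.45\,\epsilon.$$
The coefficient on the left exceeds $0.45$, so $\mathbb E\|\nabla F(\hat z)\|\le\epsilon$.

**Cost.** The start of an epoch uses $\mathcal O(K)$ queries. Level $j<J$ occurs $2^{J-j-1}$ times per epoch and uses four queries per sample. If $J\ge1$, then $\gamma q\le\sqrt K$, and these levels cost
$$\sum_{j<J}2^{J-j+1}N_j\le C\gamma^2q^2\sum_{i\ge1}i^62^{-i}=\mathcal O(K).$$
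There are at most $1+T/q$ epochs, and $K/q\le2\min\{K,\gamma\sqrt K\}$. This gives the stated bound. $\square$

### A.5 Proof of Theorem 3

In this subsection, $T\ge4$ is the number of stations. Fix an integer $\mu\in[1,N]$, put $k=N/\mu$, and fix $W\in[1,k]$. We choose $T,\mu,W$ in Step 6.

**Step 1: the samples.** Let $\mathcal A$ be the family of all $\mu$-element subsets of $[N]$, and let $M=|\mathcal A|$. Each $s$ belongs to $M/k$ of these sets. Define $\zeta_a(s)=k\mathbf 1\{s\in a\}-1$ for $a\in\mathcal A$. Then
$$\mathbb E\zeta_a(S)=0,\qquad\mathbb E\zeta_a(S)^2\le k,\qquad|\zeta_a(s)|\le k,\qquad\frac1M\sum_a\zeta_a(s)^2\le k,\qquad\frac1M\sum_a|\zeta_a(s)|\le2.\tag{6}$$
In addition, for any real numbers $c_a$,
$$\Big\|\frac1M\sum_ac_a\zeta_a(S)\Big\|_{P_0}\le\sqrt{k/N}\,\max_a|c_a|.\tag{7}$$
This is trivial when $k=1$. Otherwise, let $Z$ be the $N\times M$ matrix with entries $\zeta_a(s)$. The matrix $ZZ^\top/M$ has diagonal entries $k-1$, equal off-diagonal entries, and zero row sums. Its norm is therefore $(k-1)N/(N-1)\le k$, which gives (7).

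**Step 2: the functions.** Fix smooth functions $b,\chi,w:\mathbb R\to[0,1]$ as follows:

- $b=1$ on $[-1,1]$, $b=0$ outside $(-2,2)$, and $|b'|\le2$.
- $\chi$ is nondecreasing, equals $0$ on $(-\infty,1/4]$, and equals $1$ on $[1/2,\infty)$.
- $w$ is supported in $[-1,1]$, and $\sum_{i\in\mathbb Z}w(\eta-i)=1$ for all $\eta$.

Let $\phi(y)=\int_0^yb$. Then $\phi$ is nondecreasing, $|\phi|\le2$, and $\phi(y)=y$ on $[-1,1]$. For $j\in[T]$, define
$$b_j(\eta)=\sum_{i\equiv j\ (\mathrm{mod}\ T)}b(\eta-i),\qquad w_j(\eta)=\sum_{i\equiv j\ (\mathrm{mod}\ T)}w(\eta-i),\qquad p_j(\eta)=1+\int_0^\eta\Big(w_j-\frac1T\Big).$$
Since $\int_0^Tw_j=1$, the function $p_j$ is $T$-periodic and takes values in $[0,2]$.

Call $j$ *active* at $\eta$ if $|\eta-i|<2$ for some $i\equiv j\pmod T$. At most four stations are active. For an inactive station, $b_j$, $w_j$ and all their derivatives vanish at $\eta$. In particular, $\sum_j(|p_j'|+|p_j''|)\le C$.

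Given an injection $\pi:[T]\times\mathcal A\to[d]$, put $y_{ja}=\sqrt M\,x_{\pi(j,a)}$ and
$$h(x,\eta)=-\frac1M\sum_{j,a}\big[34\,p_j(\eta)\chi(y_{ja})+b_j(\eta)\phi(y_{ja})\big],$$
$$\nu_s(x,\eta)=-\frac1M\sum_{j,a}\zeta_a(s)\,b_j(\eta)\,W\phi(y_{ja}/W).$$
Let $\rho=C_1(T+k)$ for a large universal $C_1$, and let $\omega(x)=1-\chi(\|x\|^2/\rho^2)$. The instance is
$$f_s=\tfrac12\|x\|^2+\omega\,(h+\nu_s),\qquad F=\tfrac12\|x\|^2+\omega\,h.$$
We have $F(0)=0$ and $|h|\le68T+8\le70T$, so the initial gap is at most $70T$.

**Step 3: smoothness and noise.** The matrix $\nabla^2_{xx}h$ is diagonal with bounded entries. The bounds on $p_j$ and the fact that at most four stations are active give
$$\|\nabla_xh\|\le C\sqrt T,\qquad|\nabla_\eta h|+|\nabla^2_{\eta\eta}h|+\|\nabla^2_{x\eta}h\|\le C.$$
By (6), for every $s$,
$$\|\nabla_x\nu_s\|\le C\sqrt k,\qquad|\nu_s|+|\nabla_\eta\nu_s|+|\nabla^2_{\eta\eta}\nu_s|\le CW.$$
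The matrix $\nabla^2_{xx}\nu_s$ is diagonal, with entries $-\zeta_a(s)b_j(\eta)\phi''(y_{ja}/W)/W$. Therefore, for every fixed vector $u$,
$$\|\nabla^2_{xx}\nu_s\|\le\frac{Ck}{W},\qquad\|\nabla^2_{xx}\nu_S\,u\|_{P_0}\le\frac{C\sqrt k}{W}\|u\|.$$
Applying (7) with $c_a=W\sum_jb_j''(\eta)\phi(y_{ja}/W)$ gives
$$\|\nabla^2_{\eta\eta}\nu_S\|_{P_0}\le CW\sqrt{k/N}.$$

The cutoff satisfies $0\le\omega\le1$, $\|\nabla\omega\|\le C/\rho$ and $\|\nabla^2\omega\|\le C/\rho^2$. The values and gradients of $h$ and $\nu_s$ are $\mathcal O(\rho)$. Thus every product-rule term containing a derivative of $\omega$ is $\mathcal O(1)$.

It follows that $F$ is jointly $C$-smooth and that
$$\|\nabla_xf_s-\nabla_xF\|\le C\sqrt k,\qquad|\nabla_\eta f_s-\nabla_\eta F|\le CW.\tag{8}$$
Integrating the Hessian bounds along segments gives the following partial smoothness constants.

| | In $x$ | In $\eta$ |
|---|---|---|
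| Individual | $C(1+k/W)$ | $CW$ |
| Mean-squared | $C(1+\sqrt k/W)$ | $C(1+W\sqrt{k/N})$ |

Table 2: Partial smoothness of the unscaled instance.

**Step 4: stationarity requires many large coordinates.** We claim that
$$\|\nabla F(x,\eta)\|\ge\tfrac14\quad\text{if}\quad\|x\|\ge\rho/2\quad\text{or}\quad\#\{(j,a):y_{ja}>\tfrac14\}\le MT/4.\tag{9}$$
If $\|x\|\ge\rho/2$, then $\|\nabla_xF\|\ge\rho/2-C\sqrt T-C\ge1$, provided $C_1$ is large.

Now let $\|x\|<\rho/2$, so that $\omega=1$ near $x$. Then
$$\sqrt M\,\frac{\partial F}{\partial x_{\pi(j,a)}}=y_{ja}-34\,p_j\chi'(y_{ja})-b_j\phi'(y_{ja}).$$
Suppose $w_j(\eta)>0$ and $y_{ja}\le1/2$. Then $b_j(\eta)=1$, and the right side is at most $y_{ja}-\phi'(y_{ja})\le-1/2$. For every other pair, $w_j(1-\chi(y_{ja}))=0$. Summing over pairs gives
$$\frac1M\sum_{j,a}w_j\big(1-\chi(y_{ja})\big)\le4\|\nabla_xF\|^2.$$
We also have $\sum_jw_j=1$ and $\frac1M\sum_{j,a}|b_j'\phi(y_{ja})|\le16$. Hence
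$$\nabla_\eta F\le16-34\Big(1-4\|\nabla_xF\|^2-\frac1{MT}\sum_{j,a}\chi(y_{ja})\Big).$$
Under the counting condition in (9), the last average is at most $1/4$. If $\|\nabla_xF\|\le1/4$, we obtain $\nabla_\eta F\le-1$. This proves (9).

**Step 5: queries reveal few coordinates.** When $|y_{ja}|<1/4$, the total contribution of the pair $(j,a)$ to $h+\nu_s$ is
$$-\frac kM\,b_j(\eta)\,\mathbf 1\{s\in a\}\,y_{ja}.\tag{10}$$
Its value and gradient vanish unless $j$ is active and $s\in a$.

Consider an algorithm making $Q\le kT/16$ queries $(x_t,\eta_t,s_t)$, and denote its output by $(x_{Q+1},\eta_{Q+1})$. Fix its internal randomness and choose $\pi$ uniformly at random. Put $U_0=\emptyset$ and
$$U_t=\{(j,a):\text{for some }i\le t,\ j\text{ is active at }\eta_i\text{ and }s_i\in a\}.$$
Then $|U_Q|\le4QM/k\le MT/4$.

Run the algorithm with an auxiliary oracle that answers query $t$ after restricting the sums in $h$ and $\nu_s$ to $U_t$. This oracle consults $\pi$ only on $U_t$, so we may draw the values of $\pi$ when they are first needed. Given the draws on $U_{t-1}$, the point $x_t$ is fixed, and each remaining value $\pi(j,a)$ is uniform over at least $d-MT$ coordinates.

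Call $t\le Q+1$ *bad* if $\|x_t\|\le\rho$ and some $(j,a)\notin U_{t-1}$ has $|y_{ja}|\ge1/4$ at $x_t$. A vector of norm at most $\rho$ has at most $16M\rho^2$ coordinates of magnitude at least $1/(4\sqrt M)$. Therefore
$$\mathbb P(\text{some }t\text{ is bad})\le\frac{16(Q+1)M^2T\rho^2}{d-MT}\le\frac12$$
when $d\ge MT+32(kT+1)M^2T\rho^2$.

Suppose no $t$ is bad. For queries with $\|x_t\|\le\rho$, (10) shows that the omitted terms contribute nothing. For $\|x_t\|>\rho$, the cutoff removes all terms. By induction, the true and auxiliary runs coincide.

The output then either has $\|x_{Q+1}\|>\rho$ or has $y_{ja}>1/4$ only for pairs in $U_Q$. In both cases, (9) applies. Averaging over $\pi$ and the internal randomness, we find a fixed $\pi$ for which $\mathbb E\|\nabla F(\hat z)\|\ge1/8$.

**Step 6: scaling.** Under Assumption 2, take $W=\sqrt k$. Under Assumption 3, take $W=\min\{\sqrt k,N^{1/4}\}$. Put
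$$\vartheta=\max\{1,\sqrt k/\gamma\}.$$
By Step 3, there is a universal $C_0\ge1$ such that the relevant partial smoothness constants, and the joint smoothness constant of $F$, are at most $C_0\vartheta$. By (8), we may also assume that the noise is at most $C_0\sqrt k$.

Replace $f_s(z)$ by $9\epsilon r\,f_s(z/r)$, where $r=9\epsilon C_0\vartheta/L$. The smoothness constants become at most $L$. The noise is at most $9C_0\epsilon\sqrt k$, and the gap is at most $630\,\epsilon rT$. The expected gradient norm in Step 5 becomes at least $9\epsilon/8>\epsilon$.

Choose
$$K'=\min\Big\{N,\frac{\sigma^2}{(9C_0\epsilon)^2}\Big\},\qquad\mu=\Big\lceil\frac N{K'}\Big\rceil,\qquad T=\Big\lfloor\frac{\Delta}{630\,\epsilon r}\Big\rfloor.$$
For small $c$, we have $K'\ge1$, and hence $1\le\mu\le N$ and $K'/2\le k\le K'$. Since $\vartheta\le\sqrt k\le\sigma/\epsilon$, the condition $\epsilon\le cL\Delta/\sigma$ ensures $T\ge4$. The noise is at most $\sigma$ and the gap is at most $\Delta$, so the instance belongs to the class. The complexity therefore exceeds
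$$\frac{kT}{16}=\Omega\Big(\frac{L\Delta}{\epsilon^2}\cdot\frac k\vartheta\Big)=\Omega\Big(\frac{L\Delta}{\epsilon^2}\min\{K,\gamma\sqrt K\}\Big).\qquad\square$$

**Remark 3.** The dimension above can be exponential in $N$. When $N$ is prime, we may instead index $\mathcal A$ by the $N(N-1)$ affine images of $\{1,\dots,\mu\}$ in $\mathbb Z_N$, counted with multiplicity. The affine group is doubly transitive, so Step 1 is unchanged. The dimension is then polynomial in $N$ and $T$.

### A.6 Proof of Proposition 1

For the upper bound, run Algorithm 1 with $q=1$. Then $v_t$ is a plain batch average, so Lemma 3 follows directly from the variance bounds. The accuracy argument in Appendix A.4 uses only this lemma and partial smoothness of $F$. The cost is $\mathcal O(KL\Delta\epsilon^{-2})$.

For the lower bound, observe that $F$ in Appendix A.5 does not depend on $W$. Take $f_s$ with $W=k$ and $\tilde f_s$ with $W=1$, using the same $\pi$. By Table 2, $\nabla_xf_s$ is $C$-Lipschitz in $x$ and $\nabla_\eta\tilde f_s$ is $C$-Lipschitz in $\eta$. By (8), both have noise at most $C\sqrt k$.

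Formula (10) holds for both functions, so Steps 4 and 5 are unchanged. Step 6 with $\vartheta=1$ gives $\Omega(KL\Delta\epsilon^{-2})$. $\square$

### A.7 Proof of Proposition 2

Here $\gamma$ keeps its value from Section 2. Let $\xi_s=\nabla f_s-\nabla F$ and $R_*=\sigma/(\gamma L)$. We first show that, for $\|z'-z\|\le r\le R_*$,
$$\|\xi_S(z')-\xi_S(z)\|_{P_0}\le C\gamma L\kappa(z)\,r\log(eR_*/r).\tag{11}$$

**Second differences.** Let $u\ne0$ be supported in one block, with $\|u\|\le R_*$. For $w$ in the other block, define
$$\Phi_s(w)=f_s(z+w+2u)-2f_s(z+w+u)+f_s(z+w).$$
Take $\rho=\gamma\|u\|\le\sigma/L$. Inequality (3) remains valid for vector-valued $\eta$. Together with smoothness in $\eta$, it gives the hypotheses of Lemma 1 at $w=0$, with $A=3\bar L\|u\|^2$ and $B=4\bar L$. Hence
$$\|\nabla\Phi_S(0)\|_{P_0}\le7\gamma\bar L\|u\|\le21\gamma L\kappa(z)\|u\|.$$
Under Assumption 2, we apply Lemma 1 sample by sample, as in Appendix A.2.

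**First differences.** Let $\Xi(\tau)$ be the component of $\xi_S(z+\tau u)-\xi_S(z)$ in the block not containing $u$. Centering does not increase $\|\cdot\|_{P_0}$. Thus, whenever $0<\tau\|u\|\le R_*$,
$$\|\Xi(2\tau)-2\Xi(\tau)\|_{P_0}\le21\gamma L\kappa(z)\,\tau\|u\|.$$
Let $n\ge0$ be the largest integer with $2^n\|u\|\le R_*$. Telescoping gives
$$\|\Xi(1)\|_{P_0}\le2^{-n}\|\Xi(2^n)\|_{P_0}+11\,n\gamma L\kappa(z)\|u\|.$$
If $u$ is in the $x$-block, Assumption 1 gives $\|\Xi(2^n)\|_{P_0}\le2\sigma$. If $u$ is in the $\eta$-block, the displacement $2^nu$ changes $\nabla_\eta F$ by at most $\sigma$, so $\|\Xi(2^n)\|_{P_0}\le C\sigma\kappa(z)$. In both cases, $2^{-n}\sigma\le2\gamma L\|u\|$.

The component in the block containing $u$ is at most $L\kappa(z)\|u\|$ by partial smoothness. This proves (11) for a move in one block. For a general move, change $\eta$ first, which at most doubles $\kappa$, and then change $x$.

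**The estimator.** If $J=0$, Lemma 3 follows directly from Assumption 1. If $J\ge1$, the new choice of $q$ gives
$$1\le\frac{R_*}{R}\le\frac{8\Lambda\sigma}{\epsilon\sqrt K},\qquad\text{and hence}\qquad\log\frac{eR_*}{r_j}\le C\Lambda(J-j).$$
With $H_s=0$, the level-$j$ sampling error is a batch average of $\xi_S(z_a)-\xi_S(z_{a-2^j})$. Using (11) in place of Lemma 2 gives the bound in Appendix A.3 with $\gamma\Lambda$ in place of $\gamma$. At the start of the epoch, (11) and Assumption 1 give $\|\xi_S(\bar z)\|_{P_0}\le C\sigma\kappa(z_t)$.

Thus Lemma 3 holds, and Appendix A.4 applies with $\gamma\Lambda$. When $N\ge\sigma^2/\epsilon^2$, we have $\Lambda=1$. Theorem 3 then supplies the matching lower bound through instances that depend on only one coordinate of $\eta$. $\square$
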